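# The Information That an Experiment Can Lose about the Precision Matrix in Gaussian Chain Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an experiment can be less informative about the precision matrix of a Gaussian chain graph model than no experiment, and by how much. Shen and Solís-Lemus showed that, under a Normal-MGIG prior, the gain in Laplace-approximated posterior precision is nonnegative and bounded. We keep their Normal prior on the treatment effects, allow any prior on the precision matrix, and measure information by the exact expected Kullback–Leibler divergence between posterior and prior. With $k\le2$ responses, an experiment never loses information. With $k\ge3$, every non-null experiment loses information under some three-point prior, at every sample size $n$, even if its effects are known exactly. For fixed $n$ and $k$, its loss is bounded over all priors if and only if $n\ge k-1$. For $n=k-2$ and one treatment, the largest loss over priors with eigenvalues in $[1/\kappa,\kappa]$ is $\log\log\kappa+O(1)$. For smaller $n$, the Kakeya maximal conjecture in $\mathbb R^{k-n}$ implies that the largest loss is $o(\log\kappa)$, and this bound in turn implies that Besicovitch sets in $\mathbb R^{k-n}$ have full Minkowski dimension.

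## 1 Introduction

### 1.1 Background

Biological networks are often estimated from few samples, and experimenters apply treatments in the hope of making each sample more informative. Shen and Solís-Lemus (2021) studied when this helps. Under their Normal-Matrix Generalized Inverse Gaussian (MGIG) prior, a treatment adds a positive semidefinite term to the Laplace approximation of the posterior precision. Their simulations assess the gain by the Kullback–Leibler (KL) divergence between prior and posterior, with the null design as the baseline.

It is natural to try to remove both the approximation and the restriction to MGIG priors. One would like to say that an experiment with well-known effects is at least as informative as no experiment, whatever one believes about the network. We determine how far this statement holds.

### 1.2 The Gaussian chain graph model

There are $n$ samples, $k$ responses and $p$ treatments, with design matrix $X\in\mathbb R^{n\times p}$. Writing $\Sigma=\Omega^{-1}$, the model and prior are
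$$
Y_i\mid B,\Omega\sim\mathcal N(\Sigma B^TX_i,\Sigma),\qquad
\operatorname{vec}B\mid\Omega\sim\mathcal N(\operatorname{vec}B_0,\Omega\otimes\Lambda),\qquad \Omega\sim\pi .
$$
The Normal-MGIG prior is the case where $\pi$ is an MGIG distribution. We allow any $\pi$. We also allow $\Lambda=0$, which means that $B$ is known.

Integrate out $B$ and multiply the data matrix on the left by $(I+X\Lambda X^T)^{-1/2}$. This gives the equivalent model
$$
Y=U\Sigma+Z\Sigma^{1/2},\qquad U=(I+X\Lambda X^T)^{-1/2}XB_0. \tag{1}
$$
Here and below, $Z$ denotes an independent standard normal array of the appropriate size. Put $M=U^TU$ and $r=\operatorname{rank}M\le\min(n,p,k)$. We call the experiment *non-null* if $M\ne0$, that is, if $XB_0\neq 0$.

The gain found by Shen and Solís-Lemus is the quadratic form $\Sigma\otimes\Sigma M\Sigma$ on symmetric matrices, and it increases with $M$. Our criterion is the expected KL divergence of Lindley (1956), which is the mutual information
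$$
\mathcal I_\pi(M)=I(\Omega;Y).
$$
The *loss* is $\mathcal I_\pi(0)-\mathcal I_\pi(M)$, with $n$ samples in both terms. For $\kappa\ge3$, let $\mathcal P_\kappa$ be the set of priors supported on $\kappa^{-1}I\preceq\Omega\preceq\kappa I$, and let
$$
L(M,\kappa)=\sup_{\pi\in\mathcal P_\kappa}\{\mathcal I_\pi(0)-\mathcal I_\pi(M)\}.
$$
For fixed $n$, $k$ and $M\ne0$, and large $\kappa$, we prove the following.

| Regime | Largest loss $L(M,\kappa)$ |
|---|---|
| $k\le2$ | zero |
| $k\ge3$ and $n\ge k-1$ | positive, and at most a constant depending only on $k$ |
| $n=k-2$ | between $\log\log\kappa-O(1)$ and $r\log\log\kappa+O(1)$ |
| $n\le k-3$ | at least $(k-n-1)\log\log\kappa-O(1)$; $o(\log\kappa)$ if the Kakeya maximal conjecture holds in $\mathbb R^{k-n}$ |

The closest earlier results establish monotonicity. Hansen and Torgersen (1974) compared linear normal experiments. Hösli, Kim and Lapidoth (2005) proved that shifting a complex Gaussian random design cannot reduce the information about Gaussian regression coefficients. Aishwarya and Li (2024) proved that moving apart the centers of a Gaussian mixture with one common spherical covariance cannot reduce its entropy. In (1) the mixture components have different covariances. Like thin needles with different directions, they can overlap more after translation than when they are concentric.

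### 1.3 Motivating Example: Three responses and a three-point prior

Take $k=3$ and any $n$. Apply a treatment with known unit effect on the first response to the first sample, so that $U=\iota e_1e_1^T$ with $\iota=1$. The null design has $\iota=0$. Give prior mass $(1-\epsilon)/2$ to each of $\Omega_\pm$ and mass $\epsilon$ to $\Omega_*$, where $\alpha>0$ and
$$
\Omega_\pm=\begin{pmatrix}1&0&0\\0&\alpha&\pm1\\0&\pm1&2/\alpha\end{pmatrix},\qquad
\Omega_*=\begin{pmatrix}2&-1&0\\-1&1&0\\0&0&1\end{pmatrix}.
$$
The conditional differential entropy $h(Y\mid\Omega)$ does not depend on $\iota$, so it suffices to compare $h(Y)$.

Let $A,y,z$ be the columns of $Y$. Let $f$ be the density of $Y$ under $\Omega_*$, and $g$ its density under the equal mixture of $\Omega_\pm$. Then
$$
-\log g=\text{const}+\tfrac12|A-\iota e_1|^2+\tfrac\alpha2|y|^2+\tfrac1\alpha|z|^2-\log\cosh(y^Tz).
$$
At $\epsilon=0$, the entropy of $(1-\epsilon)g+\epsilon f$ is $h(g)$, which does not depend on $\iota$. By concavity of $-t\log t$ and monotone convergence, its right derivative at $0$ is $-\mathbb E_f\log g-h(g)$.

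Under $f$, we have $A\sim\mathcal N(\iota e_1,I)$ and $y\sim\mathcal N(\iota e_1,2I)$, and $z$ is an independent standard normal vector. Changing $\iota$ from $0$ to $1$ therefore changes the derivative by $\alpha/2-c_n$, where
$$
c_n=\mathbb E\psi(|e_1+\sqrt2Z|)-\mathbb E\psi(|\sqrt2Z|),\qquad \psi(t)=\mathbb E\log\cosh(tz_1).
$$
Now $\psi$ is strictly increasing, and a noncentral chi-square variable is strictly stochastically larger than a central one. Hence $c_n>0$. For $\alpha=c_n$ and small $\epsilon$, the experiment is strictly less informative than the null design.

### 1.4 Structure of the paper

Section 2 treats first the sign of the loss, then its size for large and small samples. Section 3 discusses open questions and practical consequences. The longer proofs are in the Appendix.

## 2 Information Lost by Experiments under Different Sample Sizes

### 2.1 Exact Information in the Chain Graph Model

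We write $H$ for discrete entropy, $s_{\min}$ for the least singular value, and $\lfloor\cdot\rfloor$ for the coordinatewise floor. Constants $C,c>0$ depend only on $n$ and $k$ unless stated otherwise. We use four elementary facts.

**(F1) Change of coordinates.** Multiplying $Y$ on the left by an orthogonal matrix shows that the information depends on $U$ only through $M$. For invertible $A$, the map $Y\mapsto YA$ replaces $(\Sigma,U)$ by $(A^T\Sigma A,UA^{-T})$. We may therefore take $U$ in the *standard form* $\begin{pmatrix}I_r&0\\0&0\end{pmatrix}$. This changes $\kappa$ by at most a factor depending on $M$.

**(F2) Regression form.** Suppose only the first $r$ columns of $U$ can be nonzero, and split $Y=(D,Y')$ accordingly. Then $D$ follows (1) with covariance $\Sigma_{11}$, and
$$
Y'=D\beta+Z\Gamma^{1/2},\qquad \beta=\Sigma_{11}^{-1}\Sigma_{12},\qquad \Gamma=\Omega_{22}^{-1}.
$$

**(F3) Changing the prior.** Conditioning on data that are independent of the remaining data given $\Omega$ replaces $\pi$ by a posterior supported in the same set. Also, let $\pi_K$ be $\pi$ conditioned on a compact set $K$. As $K$ exhausts the positive definite cone, $\mathcal I_{\pi_K}(M)\to\mathcal I_\pi(M)$. Indeed, concavity gives $\mathcal I_\pi\ge\pi(K)\mathcal I_{\pi_K}$, and lower semicontinuity gives the other direction. So we may always assume compact support.

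**(F4) Two estimates.** A random vector $V$ in $\mathbb R^m$ or $\mathbb Z^m$ has entropy at most $C+(m+1)\mathbb E\log(1+|V|)$, by Gibbs' inequality. Next, let $A$ be $n\times m$, with $m\le n$ and independent unit-variance normal entries of arbitrary means. If $s_{\min}(A)\le\epsilon$, some column is within $\sqrt m\,\epsilon$ of the span of the others. This has probability at most $m^{3/2}\epsilon$, so $\mathbb E\log_+(1/s_{\min}(A))\le C$.

### 2.2 Two Responses versus Three

**Theorem 1.** *Let $n\ge1$.*

*(a) If $k\le2$ and two experiments satisfy $M\preceq M'$, then $\mathcal I_\pi(M)\le\mathcal I_\pi(M')$ for every $\pi$.*

*(b) If $k\ge3$ and $M\ne0$, then $\mathcal I_\pi(M)<\mathcal I_\pi(0)$ for some prior $\pi$ with three atoms.*

Part (a) is proved in Appendix A1. For (b), add $k-3$ independent unit-variance responses to the example of Section 1.3. For a finite prior the information is continuous in $U$. So the strict inequality persists when $r-1$ further diagonal entries of $U$ are made small and positive. By (F1), it transfers to every $M$ of rank $r$.

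Independent copies of the example give networks with $k=3m$ responses and one treatment. For fixed $n$, their eigenvalue bounds do not depend on $m$, and the loss is a fixed positive fraction of $\mathcal I_\pi(0)$. The next bound limits that fraction.

**Proposition 1.** *For every prior and every experiment, $\mathcal I_\pi(M)\ge\left(1-\frac r{2n}\right)\mathcal I_\pi(0)$.*

*Proof.* In standard form, let $T$ be the $r$ treated rows and $W$ the other rows. Let $T'$ be a conditionally independent copy of $T$, and let $I_j$ be the information in $j$ null rows. Since $(T-T')/\sqrt2$ consists of $r$ null rows,
$$
I_n-I_{n-r}\le I(\Omega;T,T'\mid W)\le2I(\Omega;T\mid W)=2(\mathcal I_\pi(M)-I_{n-r}).
$$
The increments of $I_j$ are nonincreasing, so $I_{n-r}\ge(1-r/n)I_n$. Combining the two inequalities gives the claim. ∎

### 2.3 At Least $k-1$ Samples

Our upper bounds use a maximal operator. A *tube* in $\mathbb R^d$ is the open neighborhood, of any radius $a>0$, of a segment. Let $\mathcal M_N\phi(x)$ be the supremum of the averages of $|\phi|$ over tubes that contain $x$ and whose segment has length at most $Na$. Let $K_d(N)$ be the least constant such that
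$$
|\{\mathcal M_N\phi>t\}|\le K_d(N)\,t^{-d}\int|\phi|^d\qquad\text{for all }\phi\text{ and }t>0.
$$
We use two known bounds, for $N\ge2$:
$$
K_1(N)\le2,\qquad K_2(N)\le C\log N. \tag{2}
$$
The first is the Hardy–Littlewood inequality. Strömberg (1978) proved the second weak-type inequality for rectangles in $N$ uniformly spaced directions; see also Katz (1999). Each of our planar tubes lies in such a rectangle of comparable area.

**Proposition 2.** *Let $U$ be in standard form with $r\ge1$, and let $\pi\in\mathcal P_\kappa$. If $n\ge k$, the loss is at most $C$. If $d=k-n\ge1$, there is a random variable $N\ge2$ with $\mathbb E\log N\le C\log\kappa$ such that*
$$
\mathcal I_\pi(0)-\mathcal I_\pi(M)\le C+r\,\mathbb E\log K_d(N).
$$

The proof is in Appendices A2 and A3.

**Theorem 2.** *If $n\ge k-1$, then $\mathcal I_\pi(0)\le\mathcal I_\pi(M)+C_k$ for every prior and every experiment, where $C_k$ depends only on $k$.*

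*Proof.* By (F1) and (F3), assume standard form and compact support. If $n>k$, condition on the last $n-k$ rows, which are null in both experiments. For $n\in\{k-1,k\}$, apply Proposition 2 and the first bound in (2). ∎

### 2.4 At Most $k-2$ Samples

Below this threshold, a family of lines $x\mapsto xs+b$ can be turned into a prior. The loss then measures how much the lines cluster.

**Proposition 3.** *Let $m=k-n-1\ge1$, and let $U$ be in standard form with $r\ge1$. Let $0<\delta\le1$, and let $(s,b)$ be random in $[0,1]^m\times\mathbb R^m$, with $|b|\le1/\delta$ and $h(s)$ finite. Put $\mathcal H(x)=H(\lfloor(xs+b)/\delta\rfloor)$. Then some prior in $\mathcal P_{C\delta^{-4}}$ has loss at least*
$$
h(s)+m\log(1/\delta)-\mathbb E\,\mathcal H(\xi)-C.
$$
*Here $\xi$ is a real random variable whose law depends only on $n$ and $r$. It has a bounded, everywhere positive density, and $\mathbb E\log(1+|\xi|)<\infty$.*

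Appendix A4 proves this. For each integer $J\ge4$, it also constructs a scalar pair $(s,b)$ with $s$ uniform on $[0,1]$ and $|b|\le J$ such that, at $\delta=2^{-J}/J$,
$$
\mathcal H(x)\le\log(1/\delta)-\log J+2\log(1+|x|)+C\qquad\text{for all }x\in\mathbb R. \tag{3}
$$

**Theorem 3.** *Let $d=k-n\ge2$ and let $M$ have rank $r\ge1$. With constants depending on $n$, $k$ and $M$,*
$$
L(M,\kappa)\ge(d-1)\log\log\kappa-C.
$$
*If $d=2$, then also $L(M,\kappa)\le r\log\log\kappa+C$. In particular, for $n=k-2$ and a non-null experiment with one treatment,*
$$
L(M,\kappa)=\log\log\kappa+O(1).
$$

*Proof.* Use (F1). Apply Proposition 3 to $m=d-1$ independent copies of the pair in (3). For large $J$, this gives a loss of at least $m\log J-C$. The prior belongs to $\mathcal P_\kappa$ when $C(J2^J)^4\le\kappa$, so we can take $J\ge c\log\kappa$. Bounded values of $\kappa$ are covered by $L\ge0$.

For the upper bound, (2) and Jensen's inequality give $\mathbb E\log K_2(N)\le\log\log\kappa+C$ in Proposition 2. ∎

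#### 2.4.1 Information bound and the Kakeya problem

Gaussian maximum entropy gives $L(M,\kappa)\le nk\log\kappa$. The next theorem relates the question of whether this order is attained to the Kakeya problem.

A *Besicovitch set* is a compact set containing a unit segment in every direction. We use the *Kakeya maximal conjecture* in $\mathbb R^d$ in its Nikodym form: for every $\epsilon>0$, the maximal average over tubes of length $1$ and radius $\delta\le1$ containing a given point has norm at most $C_\epsilon\delta^{-\epsilon}$ on $L^d(\mathbb R^d)$. Tao (1999) showed that this is equivalent to the directional form.

**Theorem 4.** *Fix $d\ge3$.*

*(a) If the Kakeya maximal conjecture holds in $\mathbb R^d$, then $L(M,\kappa)=o(\log\kappa)$ for every fixed experiment with $k-n=d$.*

*(b) If $L(M,\kappa)=o(\log\kappa)$ for one non-null experiment with $k-n=d$, then every Besicovitch set in $\mathbb R^d$ has Minkowski dimension $d$.*

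The proof is in Appendix A5. For $d=3$, the conclusion of (b) is a theorem of Wang and Zahl (2025), and a proof of the hypothesis of (a) has been announced (OpenAI, 2026). Our proofs use neither result.

## 3 Discussion

The monotonicity suggested by the Laplace approximation holds exactly, for all priors on $\Omega$, if and only if $k\le2$. It holds up to an additive constant if and only if $n\ge k-1$. These results do not contradict the calculations or simulations of Shen and Solís-Lemus, because the priors we construct are not MGIG distributions.

**Connections to the comparison of experiments.** Theorem 1(b) implies that, for $k\ge3$, no non-null experiment dominates the null design in the sense of Blackwell (1953). Even with known effects, no randomized transformation of $n$ samples from the experiment reproduces $n$ untreated samples for all $\Omega$.

**Future directions.** We do not know whether an MGIG prior can have positive loss. For $n=k-2$ and $r\ge2$, we locate the coefficient of $\log\log\kappa$ only between $1$ and $r$. For $n\le k-3$, we have not determined the order of the loss.

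**Practical advice for domain scientists.** When the prior on the effects is correct, the possible loss is small in ordinary settings. With one treatment and $200$ samples, Proposition 1 limits it to $0.25\%$ of the information in the null design. With very few samples and a multimodal prior on the network, the expected KL divergence should be evaluated directly, since the Laplace gain can have the wrong sign.

## References

- Aishwarya, G. and Li, D. (2024). The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.
- Csikós, B. (1998). On the volume of the union of balls. *Discrete Comput. Geom.* 20.
- Fernández-Delgado, R. J. and de la Salle, M. (2026). A construction of Kakeya sets in arbitrary dimension. arXiv:2607.14824.
- Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Ann. Statist.* 2.
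- Hösli, D., Kim, Y.-H. and Lapidoth, A. (2005). Monotonicity results for coherent MIMO Rician channels. *IEEE Trans. Inform. Theory* 51.
- Katz, N. H. (1999). Maximal operators over arbitrary sets of directions. *Duke Math. J.* 97.
- Keich, U. (1999). On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$. *Bull. London Math. Soc.* 31.
- Lindley, D. V. (1956). On a measure of the information provided by an experiment. *Ann. Math. Statist.* 27.
- OpenAI (2026). The Kakeya maximal conjecture in three dimensions. Preprint, github.com/openai/math.
- Sawyer, E. (1987). Families of plane curves having translates in a set of measure zero. *Mathematika* 34.
- Shen, Y. and Solís-Lemus, C. (2021). The effect of the prior and the experimental design on the inference of the precision matrix in Gaussian chain graph models. arXiv:2107.01306.
- Strömberg, J.-O. (1978). Maximal functions associated to rectangles with uniformly distributed directions. *Ann. of Math.* 107.
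- Tao, T. (1999). The Bochner–Riesz conjecture implies the restriction conjecture. *Duke Math. J.* 96.
- Wang, H. and Zahl, J. (2025). Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655.

## Appendix

### A1 Monotonicity for two responses

The first lemma is a one-dimensional Kneser–Poulsen inequality with unequal variances. Compare Csikós (1998) for unions of balls and Aishwarya and Li (2024) for equal variances.

**Lemma 1.** *If $(\beta,\gamma)$ has compact support in $\mathbb R\times(0,\infty)$, then $h(a\beta+\gamma Z)$ is nondecreasing in $a\ge0$.*

*Proof.* By discretization and dominated convergence, assume finitely many atoms, ordered so that $\beta_1\le\beta_2\le\cdots$. Write the density as $f=\sum_if_i$, where $f_i$ is a weighted normal density centered at $a\beta_i$. Since $\int f'\log f=0$, summation by parts gives
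$$
\frac{dh}{da}=\sum_i\beta_i\int f_i'\log f=\sum_j(\beta_{j+1}-\beta_j)\int\Big(\sum_{i>j}f_i'\Big)\log f .
$$
Fix $j$, and put $f_-=\sum_{i\le j}f_i$ and $f_+=\sum_{i>j}f_i$. Since $\int f_+'\log f_+=0$,
$$
\int f_+'\log f=\int_0^\infty\int_{\{f_->\tau\}}\frac{f_+'(y)}{\tau+f_+(y)}\,dy\,d\tau .
$$
Fubini's theorem applies because $|f_+'|/f_+$ grows at most linearly.

A component $(u,v)$ of $\{f_->\tau\}$ contributes $\log\frac{\tau+f_+(v)}{\tau+f_+(u)}$. Its midpoint is at most $a\beta_j$. Otherwise every summand of $f_-$ would be larger at $u$ than at $v$, contradicting $f_-(u)=f_-(v)$. Every summand of $f_+$ is therefore at least as large at $v$ as at $u$, and the contribution is nonnegative. ∎

*Proof of Theorem 1(a).* Take $k=2$; for $k=1$, omit the second column below.

First suppose $M=te_1e_1^T$ and $M'=t'e_1e_1^T$, with $0\le t<t'$. Put $\sigma^2=\Sigma_{11}$. By (F2), the columns of $Y$ under $M$ are $A\sim\mathcal N(\sqrt t\,\sigma^2e_1,\sigma^2I_n)$ and $A\beta+\gamma Z$. Rotate the second column by an orthogonal map sending $A$ to $|A|e_1$. The factorization criterion shows that
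$$
(a,\ a\beta+\gamma Z_1,\ W),\qquad a=|A|,\quad W=\gamma(Z_2,\dots,Z_n),
$$
is sufficient.

Given $\Omega$, independently draw a Poisson variable $P$ with mean $(t'-t)\sigma^2/2$, and put $a'^2=a^2+\sigma^2\chi^2_{2P}$. Then $a'$ has the law of $|A|$ under $M'$. The joint law of $(a,a')$ has density
$$
\sigma^{-n}\exp\{-t'\sigma^2/2-a'^2/(2\sigma^2)\}
$$
with respect to a measure that does not depend on $\Omega$, because the powers of $\sigma$ in the Poisson and gamma factors cancel. Hence $a'$ is sufficient for $(a,a')$. Since $a\le a'$, Lemma 1 applied given $(a,a',W)$ yields
$$
\mathcal I_\pi(M)\le I(\Omega;a,a',W,a\beta+\gamma Z_1)\le I(\Omega;a,a',W,a'\beta+\gamma Z_1)=\mathcal I_\pi(M').
$$

In general, split $M'-M$ into positive semidefinite rank-one increments. By (F1), it suffices to treat $M'=M+e_1e_1^T$. If $M_{22}=0$, we are in the first case. Otherwise $M'$ has rank two, so $n\ge2$. Rotate the rows so that the second column of $U$ is a multiple of $e_n$ and the first is $\sqrt t\,e_1+ue_n$. Passing to $M'$ replaces $t$ by $t+1$. Condition on the last row and apply the first case to the others. ∎

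### A2 Entropy of a dilated Gaussian mixture

In this section $(\mu,\Gamma)$ is a bounded random pair with $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$, and $G=\Gamma^{1/2}Z$. For $\lambda>0$, put $\rho=\min(\lambda,1)$.

**Lemma 2.** *In $\mathbb R^d$,*
$$
h(\lambda\mu+G)\le h(\mu+G)+\log K_d(3\kappa/\rho)+d\log_+\lambda+C.
$$

*Proof.* For $\phi\ge0$, let $T\phi(x)$ be the supremum of its averages over sets $y+\mathcal E$. Here $\mathcal E$ ranges over open centered ellipsoids with axis ratio at most $\kappa$, and we require $x\in y+\mathcal E/\rho$. We first show that
$$
T\phi\le C\rho^{-1}\mathcal M_N\phi,\qquad N=3\kappa/\rho. \tag{A1}
$$

Let $a$ be the shortest semiaxis of $\mathcal E$, and let $\phi_a(z)$ be the average of $\phi$ on the ball of radius $a$ about $z$. The convex set $\mathcal C=2\mathcal E+[y,x]$ contains the $a$-neighborhood of $y+\mathcal E$. Its volume is at most $C|\mathcal E|/\rho$, and its radial function $t(\omega)$ about $x$ lies in $[a,Na]$. By Fubini's theorem on the tube of radius $a$ around the radial segment,
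$$
\int_0^{t(\omega)}\phi_a(x+u\omega)\,du\le C\,t(\omega)\,\mathcal M_N\phi(x).
$$
Polar coordinates now give
$$
\int_{y+\mathcal E}\phi\le\int_{\mathcal C}\phi_a\le C\mathcal M_N\phi(x)\int t(\omega)^d\,d\omega\le C|\mathcal C|\,\mathcal M_N\phi(x),
$$
which proves (A1).

The operator $T$ is sublinear and does not increase the supremum norm. Splitting $\phi$ at height $\tau/2$ and using (A1),
$$
|\{T\phi>\tau\}|\le C\rho^{-d}K_d(N)\,\tau^{-d}\int_{\{\phi>\tau/2\}}\phi^d .
$$
Integrating against $(d+1)\tau^d\,d\tau$ gives
$$
\int(T\phi)^{d+1}\le C\rho^{-d}K_d(N)\int\phi^{d+1}. \tag{A2}
$$

Choose $\phi$ so that $\phi^{d+1}$ is the density of $\mu+G$. A standard normal vector is the product of a $\chi_{d+2}$ variable $R$ and an independent uniform point of the unit ball. So, given $(\mu,\Gamma,R)$, the vector $G$ is uniform on an ellipsoid $\mathcal E$ of axis ratio at most $\kappa$. Moreover, $V=\mu+G/\lambda$ lies in $\mu+\mathcal E/\rho$. By the definition of $T$ and Jensen's inequality,
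$$
(d+1)\,\mathbb E\log T\phi(V)\ge(d+1)\,\mathbb E\log\phi(\mu+G)=-h(\mu+G).
$$
Gibbs' inequality and (A2) give $h(V)\le h(\mu+G)+\log(C\rho^{-d}K_d(N))$. Finally, $h(\lambda\mu+G)=h(V)+d\log\lambda$. ∎

Each observed null row lowers the relevant dimension by one.

**Lemma 3.** *Let the dimension be $j+d$, with $j\ge0$ and $d\ge1$. Given $(\mu,\Gamma)$, let $W$ have $j$ independent $\mathcal N(0,\Gamma)$ rows, independent of $G$. Then*
$$
h(\lambda\mu+G\mid W)\le h(\mu+G\mid W)+\log K_d(3\kappa/\rho)+C(1+\log_+\lambda).
$$

*Proof.* The case $j=0$ is Lemma 2. Otherwise, let a prime denote restriction to the first $j$ coordinates, and put $Py=(W')^{-T}y'$. Let $Q$ be a $d\times(j+d)$ matrix, chosen measurably from $W$, whose rows are orthonormal and orthogonal to those of $W$. Since $PW^T=I$, the map $y\mapsto(Py,Qy)$ is invertible. Its log-Jacobian is integrable and cancels in the comparison. Write $(P_\lambda,Q_\lambda)$ for the image of $\lambda\mu+G$.

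The vector $\eta=PG$ has the law of $Z_1^{-T}Z_2$, for an independent standard normal matrix $Z_1$ and vector $Z_2$. So $\mathbb E\log(1+|\eta|)\le C$ by (F4). Given $(W,\mu,\Gamma,QG)$, the vector $\eta$ is normal with precision $W\Gamma^{-1}W^T$. This matrix is standard Wishart, so $h(\eta\mid W,\mu,\Gamma,QG)\ge-C$.

Put $\nu=\lfloor\lambda P\mu\rfloor$. The chain rule gives
$$
h(P_\lambda,Q_\lambda\mid W)\le H(\nu\mid W)+h(Q_\lambda\mid W,\nu)+h(P_\lambda-\nu)
$$
and
$$
\begin{aligned}
h(P_1,Q_1\mid W)\ge{}& H(\nu\mid W)-H(\nu-\lfloor\lambda P_1\rfloor)\\
&+h(Q_1\mid W,\nu)+h(\eta\mid W,\mu,\Gamma,QG).
\end{aligned}
$$
Here $H(\nu\mid W)$ is finite by (F4). Also $|P_\lambda-\nu|\le|\eta|+\sqrt j$ and $|\nu-\lfloor\lambda P_1\rfloor|\le\lambda|\eta|+\sqrt j$. Subtracting and using (F4) bounds the required difference by
$$
h(Q_\lambda\mid W,\nu)-h(Q_1\mid W,\nu)+C(1+\log_+\lambda).
$$
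Given $(W,\nu)$, apply Lemma 2 to $(Q\mu,Q\Gamma Q^T)$. ∎

### A3 Upper bound on the loss

The next lemma says that a treated block with at least as many rows as columns predicts a null block at bounded cost. Its likelihood equation is of the Riccati type that appears in the unimodality argument of Shen and Solís-Lemus.

**Lemma 4.** *Let $m\le n$. Let $D_1=U\Sigma+Z_1\Sigma^{1/2}$ and $D_0=Z_0\Sigma^{1/2}$ be independent $n\times m$ matrices, and let $f_\Sigma$ be the density of $D_0$. There is a conditional density $g(\cdot\mid D_1)$, not depending on $\Sigma$, such that*
$$
\mathbb E\log\frac{f_\Sigma(D_0)}{g(D_0\mid D_1)}\le C
$$
*uniformly in $U$ and $\Sigma$.*

*Proof.* Almost surely $D_1$ has full column rank. The log likelihood is then strictly concave in $\Sigma^{-1}$ and has a unique maximizer. The corresponding covariance $\hat\Sigma$ satisfies
$$
n\hat\Sigma+\hat\Sigma U^TU\hat\Sigma=D_1^TD_1 .
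$$
Put $S=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ and $V=U\Sigma^{1/2}$. For a unit eigenvector $v$ of $S$ with eigenvalue $t$,
$$
nt+t^2|Vv|^2=|(V+Z_1)v|^2 .
$$
If $t\ge2$, bounding the right side by $2|Vv|^2+2\|Z_1\|^2$ gives $t\le2\|Z_1\|^2$. If $t\le1/2$, the bound $|Vv|^2\le2|(V+Z_1)v|^2+2\|Z_1\|^2$ gives
$$
s_{\min}(V+Z_1)^2\le2t(n+\|Z_1\|^2).
$$
By (F4), $\mathbb E\log_+\|S\|$ and $\mathbb E\log_+\|S^{-1}\|$ are at most $C$.

Take $g(D_0\mid D_1)=c\,(\det\hat\Sigma)^{-n/2}(1+\|D_0\hat\Sigma^{-1/2}\|_F)^{-nm-1}$, with $c$ the normalizing constant. The log ratio is at most
$$
C+\tfrac n2\log\det S+(nm+1)\log(1+\|Z_0S^{-1/2}\|_F),
$$
whose expectation is bounded. ∎

*Proof of Proposition 2.* Generate a null data set $Y_0$ and a treated data set $Y_1$ independently given $\Omega$. If $n\ge k$, Lemma 4 gives $I(\Omega;Y_0\mid Y_1)\le C$, which proves the first claim.

Suppose $n<k$. Split $Y_\iota=(D_\iota,Y_\iota')$ as in (F2), and put $\mathcal D=(D_0,D_1)$. Lemma 4 gives $I(\Omega;D_0\mid Y_1)\le C$. Hence
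$$
\mathcal I_\pi(0)\le I(\Omega;\mathcal D,Y_0'),\qquad \mathcal I_\pi(M)\ge I(\Omega;\mathcal D,Y_1')-C .
$$
Given $(\Omega,\mathcal D)$, the matrices $Y_0'$ and $Y_1'$ have the same entropy. So the loss is at most $C+h(Y_0'\mid\mathcal D)-h(Y_1'\mid\mathcal D)$.

Condition on $\mathcal D$. Choose an invertible $F$ and positive $\lambda_1,\dots,\lambda_r$ with
$$
D_1^TD_1=F^TF,\qquad D_0^TD_0=F^T\operatorname{diag}(\lambda_i^2)F.
$$
Let $\mu_i$ be the rows of $F\beta$. After orthogonal transformations of the rows, $Y_1'$ consists of $r$ rows $\mu_i+G_i$ and $n-r$ null rows. Likewise, $Y_0'$ consists of $r$ rows $\lambda_i\mu_i+G_i$ and $n-r$ null rows. The noise rows are independent $\mathcal N(0,\Gamma)$ vectors given $\Omega$, of dimension $k-r=(n-r)+d$.

Change one of the first $r$ rows at a time, conditioning on the other $r-1$. By Lemma 3, the loss is at most
$$
C+r\,\mathbb E\log K_d(N)+C\,\mathbb E\log_+\lambda_{\max},\qquad N=\frac{3\kappa}{\min(1,\lambda_{\min})}.
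$$
Write $D_0=Z_0\Sigma_{11}^{1/2}$ and $D_1=(V+Z_1)\Sigma_{11}^{1/2}$, where $\|V\|\le\sqrt\kappa$. Then
$$
\lambda_{\max}\le\frac{\|Z_0\|}{s_{\min}(V+Z_1)},\qquad \frac1{\lambda_{\min}}\le\frac{\sqrt\kappa+\|Z_1\|}{s_{\min}(Z_0)} .
$$
By (F4), $\mathbb E\log_+\lambda_{\max}\le C$ and $\mathbb E\log N\le C\log\kappa$. ∎

### A4 Priors built from families of lines

*Proof of Proposition 3.* Let $S$ be an $n\times m$ matrix with first row $s^T$. Its other entries are uniform on $[0,1]$, independently of each other and of $(s,b)$. Given $(S,b)$, let $\Sigma$ be the covariance of
$$
\big(\delta^{-2}z,\ \ \zeta,\ \ \delta^2zb+S^T\zeta+\delta Z\big)\in\mathbb R\times\mathbb R^n\times\mathbb R^m,
$$
where $z,\zeta,Z$ are independent and standard normal. Then $\Sigma=A\operatorname{diag}(\delta^{-4},I_n,\delta^2I_m)A^T$ with $\|A\|,\|A^{-1}\|\le C$. So this defines a prior in $\mathcal P_{C\delta^{-4}}$.

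Let $\iota=0$ denote the null design and $\iota=1$ the experiment. The first column of the data is $\iota\delta^{-4}e_1+\delta^{-2}z$, now with $z\in\mathbb R^n$. The next $n$ columns form a square matrix $D$ of independent unit-variance normal entries, with fixed means in $\{0,1\}$. These $n+1$ columns are independent of $\Omega$. The last $m$ columns are
$$
R=DS+\iota e_1b^T+\delta\Xi,\qquad \Xi=\delta zb^T+Z .
$$
The matrix $\Xi$ is independent of $D$ and has bounded second moments.

Under the null design, $S-D^{-1}R=-\delta D^{-1}\Xi$. By (F4),
$$
\mathcal I_\pi(0)\ge h(S)-h(S\mid R,D)\ge h(s)+nm\log(1/\delta)-C. \tag{A3}
$$

Under the experiment, $\mathcal I_\pi(M)\le h(R\mid D)+nm\log(1/\delta)$. Partition $D$ after its first row and column, and put
$$
w^T=(1,-D_{12}D_{22}^{-1}),\qquad \xi=D_{11}-D_{12}D_{22}^{-1}D_{21}.
$$
For $n=1$, take $w=1$ and $\xi=D_{11}$. The density of $\xi$ is bounded and positive because $D_{11}$ is independent of the other entries. Both $\log(1+|w|)$ and $\log(1+|\xi|)$ are integrable by (F4).

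Given $D$, replace the first row of $R$ by
$$
w^TR=(\xi s+b)^T+\delta w^T\Xi.
$$
This transformation preserves entropy. The remaining rows have bounded second moments, so their entropy is at most $C$. With $\nu=\lfloor(\xi s+b)/\delta\rfloor$, (F4) gives
$$
h(R^Tw\mid D)\le H(\nu\mid D)+h(R^Tw-\delta\nu)\le\mathbb E\,\mathcal H(\xi)+m\log\delta+C .
$$
Thus $\mathcal I_\pi(M)\le\mathbb E\,\mathcal H(\xi)+(n-1)m\log(1/\delta)+C$. Subtract this from (A3). ∎

*Proof of (3).* We adapt the digit construction of Besicovitch sets (Sawyer, 1987; Keich, 1999); see Fernández-Delgado and de la Salle (2026) for higher dimensions. Our crossing points are spaced unevenly because $\xi$ is unbounded.

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair bits. Put $t_j=\frac J{J-j}-\frac Jj$ for $1\le j<J$, and $t_j=t_{J-1}$ for $j\ge J$. Define
$$
s=\sum_{j\ge1}\varepsilon_j2^{-j},\qquad b=-\sum_{j\ge1}\varepsilon_j2^{-j}t_j .
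$$
Then $|b|\le J$ and $xs+b=\sum_j\varepsilon_j2^{-j}(x-t_j)$. It suffices to show that the possible values of $xs+b$ meet at most $C(1+|x|)^2/(J\delta)$ cells of the $\delta$-grid.

Suppose $t_\ell\le x<t_{\ell+1}$ with $1\le\ell\le J-2$. If $\ell\ge J/2$, then $J/\ell\le2$ and $J/(J-\ell)\le|x|+2$. If $\ell<J/2$, then $J/(J-\ell)\le2$ and $J/\ell\le2J/(\ell+1)\le2(|x|+4)$. For $\ell+i<J$, we have $J-\ell\le(i+1)(J-\ell-i)$. Hence, for all $i\ge1$,
$$
0\le t_{\ell+i}-x\le t_{\ell+i}-t_\ell\le i(i+1)\Big(\frac J{\ell^2}+\frac J{(J-\ell)^2}\Big)\le\frac{Ci^2(1+|x|)^2}J .
$$
Once the first $\ell$ bits are fixed, $xs+b$ therefore lies in an interval of length $C2^{-\ell}(1+|x|)^2/J$. There are $2^\ell\le1/(J\delta)$ such intervals, which gives the required count.

For any other $x$, we have $|x|\ge J-2$. All values then lie in one interval of length $|x|+J\le C(1+|x|)^2/J$, and the count holds again. ∎

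### A5 Proof of Theorem 4

*(a)* By Proposition 2, it suffices to show that $K_d(N)\le C_\epsilon N^\epsilon$ for every $\epsilon>0$. We use a standard decomposition over scales.

Let $\ell=\lceil\log_2N\rceil$, and let $\mathcal M^j$ be $\mathcal M_N$ restricted to radii in $[2^j,2^{j+1})$. The conjecture, rescaled and summed over $O(\ell)$ dyadic lengths, gives $\|\mathcal M^j\|_{L^d\to L^d}\le C_\epsilon N^\epsilon$.

Let $E_j$ average over the cubes of diameter $2^j$ in a nested dyadic grid. A cube of this size that meets a tube of radius $a\ge2^j$ lies in the tube with the same segment and radius $2a$. So, for $\phi\ge0$,
$$
\mathcal M^j\phi\le C\mathcal M^{j+1}E_j\phi\le C\mathcal M^{j+1}(E_j\phi-E_{j+\ell}\phi)+C\phi^*,
$$
where $\phi^*$ is the Hardy–Littlewood maximal function. The last step uses that these tubes have diameter at most $C2^{j+\ell}$. Orthogonality of martingale differences in $L^2$, interpolated with the trivial $L^\infty$ bound, gives
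$$
\sum_j\|E_j\phi-E_{j+\ell}\phi\|_d^d\le2^{d-2}\ell\,\|\phi\|_d^d .
$$
Bounding the supremum over $j$ of the first terms by their $\ell^d$ sum yields $\|\mathcal M_N\|_{L^d\to L^d}\le C_\epsilon N^{2\epsilon}$. Since $\epsilon$ is arbitrary, this suffices.

*(b)* Let $F\subset\mathbb R\times\mathbb R^m$ be a Besicovitch set, with $m=d-1$. Write $F_t$ for its $t$-neighborhood. Constants may now depend on $F$. Use standard form, and let $1/\delta$ be a large integer.

Divide $[0,1)^m$ into cubes of side $\delta$. For each cube, with corner $u$, choose a unit segment in $F$ of direction $(1,u)$. It is the graph of $x\mapsto xu+b_u$ over an interval of length at least $d^{-1/2}$. These intervals lie in a bounded range, and $|b_u|\le C$.

Partition that range into finitely many intervals of length $d^{-1/2}/2$. One of them, $A$, is contained in the domains of at least a fraction $c$ of the segments. Let $s$ be uniform on the union of the corresponding cubes, and put $b=b_u$ on the cube with corner $u$. Then $h(s)\ge-C$ and $\mathbb P(\xi\in A)\ge c$.

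For every $x$, we have $\mathcal H(x)\le m\log(C(1+|x|)/\delta)$. For $x\in A$, every grid cell met by $xs+b$ lies in the slice of $F_{C\delta}$ above $x$. If $v(x)$ is the volume of that slice, then $\mathcal H(x)\le\log(v(x)/\delta^m)$. Since $\xi$ has bounded density, Jensen's inequality gives
$$
\mathbb E\,\mathcal H(\xi)\le m\log(1/\delta)+\mathbb P(\xi\in A)\log|F_{C\delta}|+C .
$$
By Proposition 3 and $L\ge0$,
$$
L(M,C\delta^{-4})\ge c\log_+\frac1{|F_{C\delta}|}-C .
$$
The hypothesis forces $|F_{C\delta}|=\delta^{o(1)}$. By monotonicity in $\delta$, this holds along all $\delta\to0$. Hence $F$ has Minkowski dimension $d$. ∎
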